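# Does Shuffling Leak More than Sampling? Sharp Limits of the Inverse Hessian Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership inference audit bounds leakage only if its attack is close to optimal. The Inverse Hessian Attack (IHA) of Suri, Zhang and Evans is derived as the optimal attack on SGD with independent minibatches, but training usually runs through shuffled epochs. We find the asymptotically optimal attack and its ROC curve for a broad class of shuffling schemes, with smooth losses, small learning rates and finite-precision weights. Every scheme in the class leaks more than the theory behind IHA predicts, and shuffling once attains our lower bound. Under random reshuffling the optimal score uses four inverse Hessians, where IHA uses two. For least squares with condition number $\kappa$, it improves IHA's signal-to-noise ratio by a factor of up to $(\kappa+\kappa^{-1})/2$, and no attack gains more. In a Gaussian regression with two features, its AUC tends to $1$ while that of IHA tends to $1/2$.

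## 1 Introduction

Privacy audits often measure how well an attack can tell whether a record was used in training. A failed attack says little unless better attacks can be ruled out, so auditors need to know which attack is optimal. Sablayrolles et al. (2019) showed that the loss suffices when the parameters follow a Gibbs distribution. Suri et al. (2024) replaced that distribution by a Gaussian approximation to the stationary law of SGD, and obtained IHA. Their auditor knows every other training record, so the target is protected only by the randomness of the minibatches.

Their derivation draws a fresh minibatch at each step. A typical data loader instead visits each record once per epoch. The gradient noise then nearly cancels over an epoch, which is known to speed up convergence (Ying et al., 2019; Safran & Shamir, 2020). The cancellation is strongest in flat directions of the loss, where a single record also has the most influence. Shuffling therefore changes both the amount of leakage and the score that extracts it.

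**Contributions.** We prove a Gaussian approximation in total variation for the rounded output of shuffled SGD with momentum. It gives an optimal score and a bound on all attacks (Sections 3.1 and 3.2). For a fixed learning problem with $n$ records, a record becomes identifiable when the relaxation time of SGD reaches order $n$ epochs with independent minibatches. The threshold is $n^{1/2}$ with a single shuffle and $n^{1/3}$ with reshuffling. We then prove a sharp lower bound on leakage over all the shuffling schemes we consider (Section 3.3). Finally, we determine the largest possible improvement over IHA under reshuffling, and give an i.i.d. example in which IHA misses a complete leak (Section 4).

## 2 Preliminaries

We describe the inference problem (Section 2.1) and the training process (Section 2.2). All limits are taken as $n\to\infty$. For positive definite matrices, $B=(1+o(1))B'$ means two-sided bounds in the Loewner order.

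### 2.1 Membership Inference

Training uses $n$ slots with differentiable losses $f_1,\dots,f_n$ on $\mathbb R^d$. The target $z_1$ has membership $m\in\{0,1\}$, and $m\,\ell(\cdot,z_1)$ is added to the loss of slot 1. The standard case is $f_1=0$ and $f_i=\ell(\cdot,z_i)$ for $i\ge2$. Weight decay can be included in every $f_i$. The auditor knows everything except $m$ and the random order of training.

Let $w^*$ be a local minimum of $L_0=\frac1n\sum_i f_i$, with Hessian $H\succ0$. Write $h_j$ for the eigenvalues of $H$ and $\kappa=h_{\max}/h_{\min}$. Define

$$C=\frac1n\sum_i\nabla f_i(w^*)\nabla f_i(w^*)^\top,\qquad g=\nabla\ell(w^*,z_1),\qquad \Delta=-\frac1nH^{-1}g .$$

We assume $g\neq0$. The vector $\Delta$ is the influence of the target. We call the noise *matched* if $C=(1+o(1))\sigma^2H$ for a scalar $\sigma$. Without weight decay, this is the noise model of Suri et al., with $\sigma^2$ equal to twice the minimum loss.

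**Definition 2.1 (Strength).** A score has *strength* $\eta$ if, after an increasing affine change, it is distributed as $N(0,1)+o_P(1)$ when $m=0$ and as $\eta+N(0,1)+o_P(1+\eta)$ when $m=1$.

At a fixed false positive rate (FPR) $p\in(0,1)$, such a score has true positive rate (TPR) $\Phi(\Phi^{-1}(p)+\eta)+o(1)$. Its AUC is $\Phi(\eta/\sqrt2)+o(1)$.

### 2.2 SGD and Its Samplers

Fix a batch size $S$ dividing $n$ and a momentum $\mu\in[0,1)$. From a given $w_{-1}=w_0$, SGD with learning rate $\lambda$ runs

$$w_t=w_{t-1}+\mu(w_{t-1}-w_{t-2})-\frac\lambda S\sum_{i\in\mathcal B_t}\nabla f_i^{(m)}(w_{t-1})$$

for $E$ epochs, that is, $T=En/S$ steps. Here $f_i^{(m)}$ is the loss of slot $i$ under membership $m$. Put

$$A=\frac{\lambda n}{S(1-\mu)}H .$$

If $a_j$ is an eigenvalue of $A$, then $t_j=1/a_j$ is the relaxation time of that direction, measured in epochs.

The *independent sampler* draws every batch entry uniformly and independently. We compare it with the following class.

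**Definition 2.2 (Epoch sampler).** Fix a joint law for $(U_0,\dots,U_{E-1})$ whose marginals are uniform on $[0,1]$. Each slot draws an independent copy. Number the epochs backwards from the last, $r=0,\dots,E-1$. Epoch $r$ visits the slots in decreasing order of $U_r$, in consecutive batches of size $S$.

Independent $U_r$ give *random reshuffling*, and equal $U_r$ give *shuffling once*. Taking $U_{2r+1}=1-U_{2r}$, with $E$ even, reverses the order in alternate epochs, as in Rajput et al. (2022).

An epoch sampler gives each slot a discounted weight $\omega$, whose covariance kernel we denote by $K$:

$$\omega(a)=a\sum_{r=0}^{E-1}e^{-a(r+U_r)},\qquad K(a,a')=\operatorname{Cov}(\omega(a),\omega(a')).$$

For the independent sampler, set $K(a,a')=aa'/(a+a')$. In both cases $K$ is positive semidefinite, and we write $v(a)=K(a,a)$.

In our assumptions, $c_0$ is a sufficiently large absolute constant and $R=R_n\ge\max\{d,\log(nE)\}$. We use the coordinates $\theta=H^{1/2}(w-w^*)$.

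**Assumption 1 (Regular training).**

(a) As functions of $\theta$, every $f_i$ and $\ell(\cdot,z_1)$ has gradient and Hessian of norm at most $R$ at $0$. The Hessians are $\Lambda$-Lipschitz on the ball $\|\theta\|\le3\|\theta_0\|+1$, with $\Lambda\le R$. Also $C\succeq H/R$.

(b) $\|\theta_0\|\le R$ and $\Lambda\|\theta_0\|\le R^{-c_0}$.

(c) $1/n\le a_{\max}\le1$, $\ E\ge 8(\log n)/a_{\min}$, and $\kappa\le R^{-3c_0}\sqrt n$.

Convexity is not required. Part (b) starts training in the basin of $w^*$, and its second condition is vacuous for quadratic losses.

## 3 The Optimal Attack Depends on the Sampler

We characterize the released weights (Section 3.1), derive the optimal attack (Section 3.2), and bound leakage from below over all epoch samplers (Section 3.3).

### 3.1 The Posterior under Shuffling

In an eigenbasis of $H$, define

$$\Sigma_{jj'}=\frac{K(a_j,a_{j'})\,C_{jj'}}{n\,h_jh_{j'}} .\tag{1}$$

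An unbounded adversary who sees $w_T$ exactly could enumerate all training orders. To bound all attacks, we therefore release $[w_T]_q$, which rounds each coordinate to the nearest multiple of $q$.

**Assumption 2 (Precision).** With $q_0=a_{\max}/(n\sqrt{h_{\min}})$,

$$R^{c_0}q_0\le q\le R^{-c_0}\lambda_{\min}(\Sigma)^{1/2}.$$

The grid is thus much finer than the fluctuations of SGD in every direction. When $\kappa$ is bounded, a valid $q$ exists whenever every $nv(a_j)/a_{\max}^2$ exceeds a fixed power of $R$. For polylogarithmic $R$, this includes all the transitions described below.

**Theorem 3.1 (Posterior).** *Under Assumptions 1 and 2, for the independent sampler or any epoch sampler, and for $m\in\{0,1\}$,*

$$d_{\rm TV}\big([w_T]_q,\ [N(w^*+m\Delta,\Sigma)]_q\big)\to0 .$$

The proof is in Appendix B. With matched noise, the Schur product theorem gives

$$\Sigma=(1+o(1))\,\frac{\sigma^2}{n}H^{-1}v(A).\tag{2}$$

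For the independent sampler, $v(a)=a/2$, so $\Sigma$ is asymptotically $\lambda\sigma^2I/(2S(1-\mu))$. This agrees with the covariance from which IHA is derived. Epoch samplers change the shape of $\Sigma$ as well as its size.

### 3.2 Optimal Membership Inference

**Theorem 3.2 (Optimal score).** *Under Assumptions 1 and 2, let $\eta_*=(\Delta^\top\Sigma^{-1}\Delta)^{1/2}$, and fix $p\in(0,1)$. Every attack on $[w_T]_q$ with FPR at most $p$ has*

$$\mathrm{TPR}\le\Phi(\Phi^{-1}(p)+\eta_*)+o(1).$$

*A linear score $u^\top(w-w^*)$ with $u^\top\Delta>0$ has strength $u^\top\Delta/\sqrt{u^\top\Sigma u}$, with or without rounding. In particular, $u=\Sigma^{-1}\Delta$ attains the bound.*

The proof is in Appendix C. Suppose that the noise is matched, $a_{\max}\to0$, and $v(a)\sim ca^k$. By (2), the score

$$s_{k+1}(w)=-g^\top H^{-k}(w-w^*)$$

has strength $(1+o(1))\eta_*$. For quadratic $L_0$ it equals $-g^\top H^{-(k+1)}\nabla L_0(w)$. Like IHA, it is then computed from inverse-Hessian vector products and needs no reference models. The leading term of IHA is a positive multiple of $s_2$.

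| Sampler | $v(a)$ as $a\to0$ | Optimal score | Typical $\eta_*^2$ |
|---|---|---|---|
| Independent | $a/2$ | $s_2$ | $\frac2n\sum_jt_j$ |
| Shuffle once | $a^2/12$ | $s_3$ | $\frac{12}n\sum_jt_j^2$ |
| Random reshuffling | $a^3/24$ | $s_4$ | $\frac{24}n\sum_jt_j^3$ |
| Shuffle once, alternate reversal | $a^4/45$ | $s_5$ | $\frac{45}n\sum_jt_j^4$ |
| Reshuffle every two epochs, alternate reversal | $a^5/45$ | $s_6$ | $\frac{45}n\sum_jt_j^5$ |

*Table 1: Optimal attacks with matched noise. The last column replaces $gg^\top$ by $\sigma^2H$. The entries are derived in Appendix C.*

For a fixed problem, the first three rows reach $\eta_*\asymp1$ at learning rates of order $n^{-2}$, $n^{-3/2}$ and $n^{-4/3}$.

### 3.3 A Lower Bound for Every Epoch Sampler

A trainer might hope to recover the protection of independent minibatches by correlating the orders of different epochs. The next theorem rules this out. Its attack uses neither the sampler nor any training hyperparameter.

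**Theorem 3.3 (Unavoidable leakage).** *Under Assumption 1, let $\sigma^2=\|H^{-1/2}CH^{-1/2}\|$ and*

$$\bar\eta^2=\frac{12}{n\sigma^2}\,g^\top H^{-1}A^{-2}g .$$

*Suppose $\liminf\bar\eta>0$. For every epoch sampler, the rule*

$$\text{declare “member” if }\ \Delta^\top H^{-1}(w_T-w^*-\Delta/2)\ge0$$

*has both error probabilities at most $\Phi(-\bar\eta/2)+o(1)$. This remains true after rounding at any precision that satisfies Assumption 2.*

*The bound is sharp. For shuffling once, with matched noise and $a_{\max}\to0$, Assumption 2 can be satisfied and $\eta_*=(1+o(1))\bar\eta$.*

With matched noise, $\bar\eta^2$ is at least $(6-o(1))/a_{\max}$ times the value of $\eta_*^2$ for independent minibatches. The prediction based on independent minibatches is therefore too small by a factor that grows with the relaxation time.

## 4 How Far IHA Can Be Improved

### 4.1 Setup

We take least squares without weight decay, so $\ell(w,z)=\frac12(x^\top w-y)^2$ and $f_1=0$. We assume that the target's residual $\rho=x_1^\top w^*-y_1$ satisfies $|\rho|\ge1/R$. With damping $\epsilon\ge0$ and $B=(H+\epsilon I)^{-1}$, the score of Suri et al. is

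$$\mathrm{IHA}_\epsilon=\frac{\ell(w,z_1)}{1+\mu}-\frac1\lambda\Big(\frac1n\|B\nabla\ell(w,z_1)\|^2+2\,(B\nabla L_0(w))^\top B\nabla\ell(w,z_1)\Big).$$

Their theory prescribes $\epsilon=0$, and their experiments use $\epsilon>0$.

### 4.2 Results

**Theorem 4.1 (Largest possible improvement).** *Consider random reshuffling with matched noise and $a_{\max}\to0$, under Assumptions 1 and 2. The strength $\eta_{\rm IHA}$ of $\mathrm{IHA}_0$ satisfies*

$$\eta_*\le(1+o(1))\,\frac{\kappa+\kappa^{-1}}2\,\eta_{\rm IHA}.$$

*For every such sequence of datasets, some choice of targets attains equality.*

The gap is also unbounded for ordinary targets. In the next example, the target comes from the same distribution as the other records.

**Theorem 4.2 (A leak that IHA misses).** *Fix $w^\circ\in\mathbb R^2$. Draw $z_1,\dots,z_n$ i.i.d., with*

$$x\sim N\big(0,\operatorname{diag}(1,n^{-1/4})\big),\qquad y=x^\top w^\circ+N(0,1),$$

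*where the label noise is independent of $x$. Train from $w_0=0$ with $\lambda=S(1-\mu)n^{-9/8}$ for $\lceil n^{3/8}\log^2n\rceil$ epochs, and round with $q=n^{-31/32}$. With probability tending to one over the data:*

1. *With independent minibatches, or with a single shuffle, every attack has AUC $\frac12+o(1)$.*
2. *With random reshuffling, the loss has AUC $\frac12+o(1)$. So does $\mathrm{IHA}_\epsilon$ for every $\epsilon\in[0,h_{\max}]$.*
3. *With random reshuffling, the score $-g^\top H^{-4}\nabla L_0(w)$ has AUC $1-o(1)$.*

Both proofs are in Appendix D. In this example, the theory for independent minibatches predicts no leakage, and an IHA audit of the reshuffled model finds none. Membership can nevertheless be inferred with vanishing error.

## 5 Conclusion

The optimal white-box attack on SGD depends on how the data are ordered. Our results support IHA for independent minibatches with matched noise. They also show that every epoch sampler leaks more, and they determine how much IHA can miss under reshuffling.

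**Limitations.** The results are asymptotic, and we report no experiments. The dimension may grow only as a small power of $n$. The learning rate is small enough that every direction takes at least one epoch to relax, and training stops at an epoch boundary. Our bounds on all attacks use rounding that may be coarser than machine precision, although the attacks themselves do not need it. Like IHA, our attacks require knowledge of the other training records.

### Broader Impact Statement

An audit that models the wrong sampler can understate privacy risk. The access that our attacks require makes them most useful to auditors of their own models.

## References

- Annamalai, Balle, Hayes, De Cristofaro. To shuffle or not to shuffle: Auditing DP-SGD with shuffling. Preprint, 2024.
- Chua, Ghazi, Kamath, Kumar, Manurangsi, Sinha, Zhang. How private are DP-SGD implementations? ICML, 2024.
- Ertan, van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.
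- Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. Ann. Math. Statist., 1961.
- Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Hyland, Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919, 2019.
- Jagielski et al. Measuring forgetting of memorized training examples. arXiv:2207.00099, 2022.
- Leemann, Pawelczyk, Kasneci. Gaussian membership inference privacy. arXiv:2306.07273, 2023.
- Liu, Ziyin, Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. ICML, 2021.
- Michel, Basu, Kaufmann. Sequential membership inference attacks. arXiv:2602.16596, 2026.
- Pflug. Stochastic minimization with constant step-size: Asymptotic laws. SIAM J. Control Optim., 1986.
- Rajput, Lee, Papailiopoulos. Permutation-based SGD: Is random optimal? ICLR, 2022.
- Röllin. Stein's method in high dimensions with applications. Ann. Inst. H. Poincaré Probab. Statist., 2013.
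- Sablayrolles, Douze, Ollivier, Schmid, Jégou. White-box vs black-box: Bayes optimal strategies for membership inference. ICML, 2019.
- Safran, Shamir. How good is SGD with random shuffling? COLT, 2020.
- Suri, Zhang, Evans. Do parameters reveal more than loss for membership inference? TMLR, 2024.
- Ying, Yuan, Vlaski, Sayed. Stochastic learning under random reshuffling with constant step-sizes. IEEE Trans. Signal Process., 2019.

## A Related Work

**Membership Inference.** The closest work is Suri et al. (2024), whose threat model and inverse-Hessian approach we adopt. Leemann et al. (2023) derive likelihood-ratio attacks on individual SGD updates, and Michel et al. (2026) attack sequences of checkpoints. Hyland and Tople (2019) measure the protection given by the randomness of SGD. Jagielski et al. (2022) show that knowing the data and the batch order permits perfect inference. Our auditor sees only the final model and does not know the order.

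**Shuffling and Privacy.** Chua et al. (2024) and Annamalai et al. (2024) show that shuffled DP-SGD can be less private than Poisson accounting suggests. Ertan and van Dijk (2026) prove further limits on its guarantees. These works concern training with added Gaussian noise and worst-case privacy guarantees. Our setting has no added noise and includes typical i.i.d. data.

**SGD Dynamics.** Gaussian limits for independent minibatches are classical (Pflug, 1986), and Liu et al. (2021) give the covariance with momentum. We include that case as a baseline. The hyperbolic tangent factor for reshuffling appears in the mean-square analysis of Ying et al. (2019). The exponents of $v$ in Table 1 agree with the convergence rates of Safran and Shamir (2020) and Rajput et al. (2022). Mean-square rates do not bound all attacks, which is why we need Theorem 3.1. Its proof borrows the replacement of ranks by uniform variables from Hájek (1961), and a Gaussian interpolation argument from Stein's method (Röllin, 2013).

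## B Proof for Theorem 3.1

We work in an eigenbasis of $H$, except when rounding. Write $x\lesssim y$, or $x=\tilde O(y)$, if $\|x\|\le R^cy$ for large $n$, where $c$ is an absolute constant independent of $c_0$. Since $R\to\infty$, this notation absorbs constants depending on $S$ and $\mu$.

We use the Azuma–Hoeffding inequality and Hoeffding's (1963) inequality for sampling without replacement, always entrywise. A deviation of $R$ times the usual scale has probability $e^{-\Omega(R^2)}$. Union bounds over all times and entries therefore cost $o(1)$.

### B.1 Linearizing SGD

**Lemma B.1.** *Under Assumption 1,*

$$w_T=w^*+m\Delta+\sum_i\xi_i+D .$$

*Here the $\xi_i$ are at most $nE$ independent centered vectors with $\xi_i\lesssim q_0$, and $D\lesssim q_0$ with probability $1-o(1)$. The sum has covariance $\Sigma$ for an epoch sampler, and $(1+\tilde O(1/n))\Sigma$ for the independent sampler.*

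*Proof.* Put $\tau=\sqrt{a_{\max}/n}$. Then $1/n\le\tau$, $\ a_{\max}/\sqrt n\le\tau$, and $q_0=\tau^2/\sqrt{h_{\min}}$.

Let $G_i$ be the gradient of $f_i^{(m)}$ with respect to $\theta$. On the ball of Assumption 1, $G_i$ has norm and Lipschitz constant $\tilde O(1)$, and

$$G_i(\theta)=\gamma_i+(I+N_i)\theta+O(\Lambda\|\theta\|^2).$$

Here $\gamma_i,N_i\lesssim1$, $\ \sum_iN_i\lesssim1$, and $\sum_i\gamma_i=mH^{-1/2}g\lesssim1$.

**Step 1: Removing batches and momentum.** Let $i_1,\dots,i_{nE}$ list the visited slots. Visit $l$ evaluates its gradient at $\theta_{[l]}=\theta_{\lceil l/S\rceil-1}$. Define

$$\phi_0=\theta_0,\qquad \phi_l=\phi_{l-1}-\tfrac1nA\,G_{i_l}(\theta_{[l]}).$$

The SGD recursion gives $\theta_t=\mu\theta_{t-1}+(1-\mu)\phi_{tS}$. So $\theta_t$ is a geometrically weighted average of $\phi_0,\phi_S,\dots,\phi_{tS}$.

Call $k$ *admissible* if $\phi_0,\dots,\phi_{k-1}$ lie in the ball. For $l\le k$, the point $\theta_{[l]}$ then lies in the ball too. Hence $\phi_l-\phi_{l-1}\lesssim\tau^2$ and $\theta_{[l]}-\phi_{l-1}\lesssim\tau^2$. Expanding $G_{i_l}$, and using $I-A/n=e^{-A/n}+(A/n)O(\tau^2)$, we obtain

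$$\phi_l=e^{-A/n}\phi_{l-1}-\tfrac1nA\big(\gamma_{i_l}+N_{i_l}\phi_{l-1}+\chi_l\big),\qquad \chi_l\lesssim\tau^2+\Lambda\|\phi_{l-1}\|^2 .$$

For a sequence $(y_l)$, let $W_k[y_l]=\sum_{l=1}^k\frac1nAe^{-(k-l)A/n}y_l$. In each coordinate the weights sum to at most $2$. For admissible $k$,

$$\phi_k=e^{-kA/n}\theta_0-W_k[\gamma_{i_l}]-W_k[N_{i_l}\phi_{l-1}]-W_k[\chi_l].\tag{3}$$

**Step 2: Cancellation.** Fix $F>0$ and a multiple $k_0$ of $n$. We claim that with probability $1-o(1)$,

$$W_k[\gamma_{i_l}]\lesssim\tau,\qquad W_k[\mathbf 1_{l>k_0}N_{i_l}\phi_{l-1}]\lesssim\tau F+\tau^2\tag{4}$$

for every admissible $k$ such that $\|\phi_l\|\le F$ whenever $k_0\le l<k$.

For the independent sampler, $N_{i_l}\phi_{l-1}\mathbf 1\{\|\phi_{l-1}\|\le F\}$ has norm $\tilde O(F)$ and conditional mean $\tilde O(F/n)$. Likewise, $\gamma_{i_l}$ has norm $\tilde O(1)$ and mean $\tilde O(1/n)$. The squared weights sum to $O(\tau^2)$, so Azuma's inequality gives (4).

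For an epoch sampler, we use only that each epoch is marginally a uniform permutation. Number the visits of one epoch $1,\dots,n$, and let $M_l=\sum_{l'\le l}N_{i_{l'}}$. By Hoeffding's inequality, every initial or final segment of length $l$, of either $(N_{i_{l'}})$ or $(\gamma_{i_{l'}})$, has sum $\tilde O(\sqrt l)$. We also have, for all $k\le n$,

$$\sum_{l\le k}M_lA\gamma_{i_l}\lesssim na_{\max}.\tag{5}$$

To prove (5), first replace $M_l$ by $M_{l-1}$, at a cost of $\tilde O(na_{\max})$. Given the first $l-1$ visits of this epoch, the mean of $\gamma_{i_l}$ is the average over a final segment, which is $\tilde O((n-l+1)^{-1/2})$. The conditional means therefore contribute $\tilde O(na_{\max})$. What remains is a martingale. Stopped when $M_{l-1}$ exceeds its bound, it has increments $\tilde O(\sqrt n\,a_{\max})$, so Azuma's inequality gives (5). By a union bound, these estimates hold in all epochs with probability $1-o(1)$.

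Now suppose that a sequence $(y_l)$ has partial sums of norm at most $P$ within each epoch, and total of norm at most $Q$ in each completed epoch. Consider coordinate $j$ in the $r$-th most recent completed epoch. Its weights are monotone and at most $\frac{a_j}ne^{-a_j(r-1)}$, and they vary by at most $a_j$ times that bound. By summation by parts, this epoch contributes at most $\frac{a_j}ne^{-a_j(r-1)}(Q+a_jP)$. The current epoch contributes at most $2a_jP/n$. Summing over $r$ gives

$$W_k[y_l]\lesssim(Q+a_{\max}P)/n.\tag{6}$$

For $y_l=\gamma_{i_l}$, we have $P\lesssim\sqrt n$ and $Q\lesssim1$. This gives the first part of (4).

For the second part, within an epoch we write

$$\sum_{l\le k}N_{i_l}\phi_{l-1}=M_k\phi_k-\sum_{l\le k}M_l(\phi_l-\phi_{l-1}).$$

Since $\phi_l-\phi_{l-1}=-\frac1nA(\gamma_{i_l}+\tilde O(F+\tau^2))$, the last sum is $\tilde O(a_{\max}(1+\sqrt nF))$ by (5). Also $M_k\lesssim\sqrt n$, $\ M_n\lesssim1$, and $\phi_k\lesssim F+\tau^2$. Thus

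$$P\lesssim\sqrt nF+a_{\max},\qquad Q\lesssim F+a_{\max}(1+\sqrt nF),$$

and (6) completes the proof of (4).

**Step 3: Controlling the iterates.** Apply (4) with $k_0=0$ and $F=3\|\theta_0\|+1$. We show by induction that

$$\|\phi_k\|\le b_k:=2\|\theta_0\|e^{-ka_{\min}/(2n)}+R^{c_1}\tau$$

for an absolute constant $c_1$. Suppose this holds before $k$. For large $c_0$ we have $R^{c_1}\tau\le1$, so $k$ is admissible. In each coordinate, the $W_k$-weighted sum of $b_{l-1}$ is $O(b_k)$, because $a_j\ge a_{\min}$. Equations (3) and (4) now give

$$\|\phi_k\|\le\|\theta_0\|e^{-ka_{\min}/n}+R^{c_2}\tau+R^{c_2}\Lambda b_0b_k,$$

where $c_2$ does not depend on $c_1$. Take $c_1=c_2+1$. The first two terms total at most $b_k/2$. For large $c_0$, Assumption 1 gives $R^{c_2}\Lambda b_0\le1/2$. This closes the induction.

Let $k_0=n\lfloor E/2\rfloor$. Since $Ea_{\min}\ge8\log n$, we have $\phi_l\lesssim\tau$ for $l\ge k_0$, and so $\chi_l\lesssim\tau^2$ for $l>k_0$. The visits $l\le k_0$ have total weight $O(n^{-4})$ in $W_{nE}$. Apply (4) again, with this $k_0$ and $F=\tilde O(\tau)$. Together with (3) and $\theta_T-\phi_{nE}\lesssim\tau^2$, it yields

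$$\theta_T=-W_{nE}[\gamma_{i_l}]+\tilde O(\tau^2).\tag{7}$$

**Step 4: Independent summands.** For an epoch sampler, let $\omega_i$ be the weight function of slot $i$. In epoch $r$, let $U_{(s)}$ be the $s$-th smallest of the uniform variables, and let $\pi(s)$ be its slot. This epoch contributes $\sum_sc_s\gamma_{\pi(s),j}$ to coordinate $j$ of $nW_{nE}[\gamma_{i_l}]-\sum_i\omega_i(A)\gamma_i$, where

$$c_s=a_je^{-a_jr}\big(e^{-a_j(s-1)/n}-e^{-a_jU_{(s)}}\big).$$

Since $\mathbb E(U_{(s)}-(s-1)/n)^2=O(1/n)$, we have $\mathbb E\sum_sc_s^2=O(a_j^4e^{-2a_jr})$. The permutation $\pi$ is uniform and independent of the order statistics. Moreover, $\mathbb E[\gamma_{\pi(s),j}\gamma_{\pi(s'),j}]\lesssim1/n$ for $s\ne s'$. The contribution of the epoch therefore has $L^2$ norm $\tilde O(a_j^2e^{-a_jr})$.

By Minkowski's inequality, the sum over $r$ has $L^2$ norm $\tilde O(a_j)$. Markov's inequality and (7) then give, with probability $1-o(1)$,

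$$\theta_T=-\frac1n\sum_i\omega_i(A)\gamma_i+\tilde O(\tau^2).$$

The variable $\omega(a)$ lies in an interval of length at most $a$ and has mean $1-e^{-aE}$. The target's term is thus $mH^{1/2}\Delta+\tilde O(\tau^2)$. Because $\sum_i\nabla f_i(w^*)=0$, we may center the remaining weights. The lemma follows with

$$\xi_i=-\tfrac1nH^{-1}\big(\omega_i(A)-\mathbb E\,\omega(A)\big)\nabla f_i(w^*),$$

whose covariances sum to (1).

For the independent sampler, the terms of (7) are already independent. In each coordinate their weights sum to $1+O(\tau^2)$, so their means sum to $mH^{1/2}\Delta+\tilde O(\tau^2)$. Let the $\xi_l$ be the centered terms, multiplied by $H^{-1/2}$. Their total covariance is (1) with two changes. Each kernel entry is multiplied by $1+O(1/n)$, and $H^{-1/2}CH^{-1/2}$ changes by $\tilde O(1/n)$. We have $K(a,a')\le\sqrt{aa'}/2$, and the Schur product theorem gives $nH^{1/2}\Sigma H^{1/2}\succeq A/(2R)$. The relative change in $\Sigma$ is therefore $\tilde O(1/n)$. ∎

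### B.2 Gaussian Approximation

**Lemma B.2.** *Let $Y=\sum_i\xi_i$ have covariance $\Sigma$, where the $\xi_i$ are independent, centered, and of norm at most $b$. For $s>0$ and an independent $Z\sim N(0,I)$,*

$$d_{\rm TV}\big(Y+sZ,\ N(0,\Sigma+s^2I)\big)=O\Big(\frac bs\log\det(I+\Sigma/s^2)\Big).$$

*Proof.* Take a measurable $f$ with values in $[0,1]$. For $t\in[0,1]$, define

$$V_t=t\Sigma+s^2I,\qquad F_t(y)=\mathbb Ef(y+V_t^{1/2}Z),\qquad \Psi(t)=\mathbb EF_t(\sqrt{1-t}\,Y).$$

We must bound $|\Psi(1)-\Psi(0)|$. For $t<1$,

$$2\Psi'(t)=\mathbb E\big\langle\Sigma,\nabla^2F_t(\sqrt{1-t}\,Y)\big\rangle-\frac{1}{\sqrt{1-t}}\,\mathbb E\big\langle Y,\nabla F_t(\sqrt{1-t}\,Y)\big\rangle .$$

Split both terms over $i$, and expand the $i$-th summands around $\sqrt{1-t}\,(Y-\xi_i)$. By independence and centering, the gradient terms vanish and the Hessian terms cancel. Differentiating the Gaussian density gives $|\nabla^3F_t[y_1,y_2,y_3]|=O(\prod_k\|V_t^{-1/2}y_k\|)$. Hence

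$$|\Psi'(t)|=O\Big(\sum_i\mathbb E\|V_t^{-1/2}\xi_i\|^3\Big)=O\Big(\frac bs\operatorname{tr}(\Sigma V_t^{-1})\Big).$$

Integrating over $t$ proves the lemma. ∎

*Proof of Theorem 3.1.* Let $b=\tilde O(q_0)$ bound the $\xi_i$ and $D$ in Lemma B.1, and put $s=\sqrt{bq}$. By taking $c_0$ large, we make $b/s=s/q$ smaller than any required inverse power of $R$. Let $G\sim N(w^*+m\Delta,\Sigma)$.

After we add $sZ$, deleting $D$ changes the law by $O(b/s)+o(1)$ in total variation. Lemma B.2 then gives

$$d_{\rm TV}(w_T+sZ,\ G+sZ)=o(1),$$

since its log-determinant is at most $d\log(1+nE)$. For the independent sampler, the relative covariance error $\tilde O(1/n)$ adds another $o(1)$.

With probability $1-o(1)$, we have $\|sZ\|_\infty\le sR$. Each coordinate of $G+sZ$ has standard deviation at least $q$. So $G+sZ$ lies within $sR$ of a rounding boundary with probability $O(dsR/q)=o(1)$. By the last display, the same is true of $w_T+sZ$. Removing $sZ$ therefore changes either rounded vector with probability $o(1)$. ∎

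## C Optimal Scores and the Lower Bound

### C.1 Proof for Theorem 3.2

By Theorem 3.1, replacing $[w_T]_q$ by $[G]_q$ changes the error rates of any attack by $o(1)$. An attack on $[G]_q$ is a test between two Gaussians with common covariance and Mahalanobis distance $\eta_*$. The Neyman–Pearson lemma gives the stated bound.

Rounding changes $u^\top w$ by at most $\|u\|q\sqrt d$, which is $o(\sqrt{u^\top\Sigma u})$ by Assumption 2. The linear score on $w_T$ or $[w_T]_q$ thus has the same strength as on $G$, namely $u^\top\Delta/\sqrt{u^\top\Sigma u}$. ∎

### C.2 The Entries of Table 1

For uniform $U$, let

$$V(a)=a^2\operatorname{Var}(e^{-aU})=\tfrac a2(1-e^{-2a})-(1-e^{-a})^2 .$$

Up to factors $1+O(e^{-aE})=1+O(n^{-8})$, shuffling once and reshuffling give

$$v_{\rm once}(a)=\frac{V(a)}{(1-e^{-a})^2}=\frac a2\coth\frac a2-1,\qquad v_{\rm re}(a)=\frac{V(a)}{1-e^{-2a}}=\frac a2-\tanh\frac a2 .$$

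With reversal, the $r$-th pair of epochs contributes $2ae^{-(2r+1)a}\cosh(a(1-U))$ to $\omega(a)$. Since $\operatorname{Var}(U^2)=4/45$, this has variance $(1+O(a))\frac4{45}a^6e^{-4ra}$. For a single shuffle the standard deviations add, giving $v(a)\sim a^4/45$. For independent pairs the variances add, giving $v(a)\sim a^5/45$.

Finally, (2) gives

$$\eta_*^2=(1+o(1))\,\frac{g^\top H^{-1}v(A)^{-1}g}{n\sigma^2},\tag{8}$$

which yields the last column.

### C.3 Proof for Theorem 3.3

For any joint law of the $U_r$, Minkowski's inequality gives $\sqrt{v(a)}\le\sum_re^{-ar}\sqrt{V(a)}$. Therefore

$$v(a)\le\frac a2\coth\frac a2-1\le\frac{a^2}{12}.$$

Since $C\preceq\sigma^2H$, the Schur product theorem gives

$$\Sigma\preceq\bar\Sigma:=\frac{\sigma^2}{12n}H^{-1}A^2 .$$

The matrix $\bar\Sigma$ is a multiple of $H$, and $\bar\eta^2=\Delta^\top\bar\Sigma^{-1}\Delta$. Put $u=\bar\Sigma^{-1}\Delta/\bar\eta$. The rule in the theorem compares $u^\top(w_T-w^*)$ with $\bar\eta/2$. By Lemma B.1,

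$$u^\top(w_T-w^*)=m\bar\eta+\sum_iu^\top\xi_i+u^\top D,$$

and the sum has variance at most $1$. We also have $\|u\|\le\lambda_{\min}(\bar\Sigma)^{-1/2}$ and

$$\frac{q_0}{\lambda_{\min}(\bar\Sigma)^{1/2}}=\frac{\sqrt{12}\,\kappa}{\sigma\sqrt n}\le R^{1-3c_0}.\tag{9}$$

Thus the summands are uniformly $o(1)$, and $u^\top D=o_P(1)$. Rounding under Assumption 2 adds $o(1)$, because $\Sigma\preceq\bar\Sigma$.

Pass to any subsequence on which the variance tends to some $s^2\le1$ and $\bar\eta$ tends to a limit in $(0,\infty]$. The sum converges to $N(0,s^2)$, by Lindeberg's theorem if $s>0$ and by Chebyshev's inequality if $s=0$. Both error probabilities are therefore at most $\Phi(-\bar\eta/2)+o(1)$.

For shuffling once under the stated conditions, $\Sigma=(1+o(1))\bar\Sigma$. So $\eta_*=(1+o(1))\bar\eta$, and (9) shows that a valid $q$ exists. ∎

## D Proofs for Section 4

### D.1 The Strength of IHA

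**Lemma D.1.** *In the setting of Section 4.1, suppose Assumptions 1 and 2 hold and $0\le\epsilon\le h_{\max}$. Let $\psi(h)=h/(h+\epsilon)^2$. Then $\mathrm{IHA}_\epsilon$ has the strength of the linear score with $u=-\psi(H)g$. The negative loss has the strength of the linear score with $u=-g$.*

*Proof.* We have $g=\rho x_1$. Put $\delta=x_1^\top(w-w^*)$, $\ Y=x_1^\top\psi(H)(w-w^*)$, and $\tilde x=H^{-1/2}x_1$. Substituting $\nabla L_0(w)=H(w-w^*)$ gives

$$-\lambda\,\mathrm{IHA}_\epsilon=\zeta(\rho+\delta)^2+2(\rho+\delta)Y,\qquad \zeta=\frac{\tilde x^\top\psi(H)\tilde x}n-\frac\lambda{2(1+\mu)} .$$

After an increasing affine change, the score is

$$-\rho Y\Big(1+\frac\delta\rho\Big)-\rho\zeta\delta\Big(1+\frac\delta{2\rho}\Big).\tag{10}$$

Assumption 1 gives $\|\tilde x\|^2\le R$ and $H/R\preceq C\preceq R^2H$. So $\Sigma$ lies between $R^{-1}$ and $R^2$ times $H^{-1}v(A)/n$. The Gaussian approximation in Appendix C.1 then gives $\delta=\tilde O(n^{-1/2})$ with probability $1-o(1)$, and hence $\delta/\rho=o_P(1)$.

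The values $\psi(h_j)$ differ by a factor of at most $\kappa$, because $|d\log\psi/d\log h|\le1$. They are all at least $1/(4\kappa h_{\max})$, and $\lambda h_{\max}=O(1/n)$. It follows that $\zeta\lesssim(\kappa/n)\min_j\psi(h_j)$. Under the Gaussian approximation, the mean and standard deviation of $\rho\zeta\delta$ are thus $\tilde O(\kappa/n)=o(1)$ times those of $\rho Y$. So (10) has the strength of $-\rho Y=u^\top(w-w^*)$.

For the loss, use $\ell(w,z_1)=\rho^2/2+\rho\delta\,(1+\delta/(2\rho))$. ∎

### D.2 Proof for Theorem 4.1

By (2), $\Sigma$ is $1+o(1)$ times a multiple of $H^2$. For $\epsilon=0$, the direction in Lemma D.1 is a positive multiple of $\Delta$. Therefore

$$\frac{\eta_*^2}{\eta_{\rm IHA}^2}=(1+o(1))\,\frac{(\Delta^\top H^2\Delta)(\Delta^\top H^{-2}\Delta)}{\|\Delta\|^4}.$$

Kantorovich's inequality states that $(y^\top My)(y^\top M^{-1}y)\le\frac{(k+1)^2}{4k}\|y\|^4$ for $M\succ0$ with condition number $k$. Taking $M=H^2$ proves the bound.

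Equality holds when $\Delta$ is proportional to the sum $y$ of unit eigenvectors for $h_{\max}$ and $h_{\min}$. To obtain this, choose $x_1$ proportional to $Hy$ with $\|\tilde x\|=1$, and choose the label so that $\rho=1$. This target satisfies Assumption 1. ∎

### D.3 Proof for Theorem 4.2

Rescaling the second feature gives a regression problem with standard Gaussian features. The law of large numbers and Gaussian tail bounds show that the following hold with probability tending to one.

- We have $H=(1+o(1))\operatorname{diag}(1,n^{-1/4})$, $\ C=(1+o(1))H$, and $\|\theta_0\|=O(1)$.
- All residuals at $w^*$, and all $\|H^{-1/2}x_i\|$, are $O(\sqrt{\log n})$.
- The residual $\rho$ and both eigenbasis coordinates of $\tilde x$ have magnitude at least $1/\log n$. This uses the independence of $z_1$ from $H$ and $w^*$.

Here $A=n^{-1/8}H$, so $a_{\max}\sim n^{-1/8}$, $\ a_{\min}\sim n^{-3/8}$, and $\kappa\sim n^{1/4}$. Assumption 1 holds with $R=\log^2n$ and $\Lambda=0$.

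We also have $q_0\sim n^{-1}$. Under reshuffling, $\lambda_{\min}(\Sigma)^{1/2}\asymp n^{-15/16}$, and this quantity is larger for the other two samplers. So $q=n^{-31/32}$ satisfies Assumption 2 for all three.

By (8), $\eta_*^2$ equals $1/(nv(a_{\min}))$ up to logarithmic factors. This is of order $n^{-5/8}$ for independent minibatches, $n^{-1/4}$ for a single shuffle, and $n^{1/8}$ for reshuffling. Theorem 3.2 now gives parts 1 and 3.

For part 2, take $u=-\psi(H)g$ as in Lemma D.1, with $\psi\equiv1$ for the loss. Under reshuffling,

$$u^\top\Delta=\frac{\rho^2}n\sum_j\psi(h_j)\tilde x_j^2\lesssim\frac{\kappa\,\psi(h_{\max})}n,\qquad \frac{\psi(h_{\max})^2a_{\max}^3}n\lesssim u^\top\Sigma u .$$

The squared strength is therefore $\tilde O(\kappa^2/(na_{\max}^3))=\tilde O(n^{-1/8})$, uniformly in $\epsilon$. It tends to zero, so the AUC tends to $1/2$. ∎
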